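\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Minimax logistic regression with crossed effects and latent interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
Logistic regression with two crossed random effects can be fit at cost $O(N)$ per iteration to $N$ observations on a sparse $R\times C$ table. We determine how well the regression coefficient can be estimated when the rows and columns also interact through latent factors. For interactions of bounded rank and any strength, the minimax error is $\sqrt{RC}/N$ up to logarithmic factors. Sparsity therefore rules out the root-$N$ rate. For interactions of unbounded rank with coefficients in an $\ell^q$ ball, $0<q<1$, the error is $(\sqrt{RC}/N)^{1-q/2}+\min(R,C)^{1-2/q}$. An estimator of Mantel--Haenszel type attains these rates, at nearly linear cost in the bounded rank case. It allows covariates confounded with the factors, missingness that depends on the response, and rows with only a few observations. The lower bound $\sqrt{RC}/N$ applies at the additive Gaussian model itself, even for a randomized treatment. Confidence intervals that allow for one undetectable interaction must be wider than root-$N$ intervals by a factor of order $\sqrt{RC/N}$.
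\end{abstract}

\section{Introduction}

Many large binary data sets are indexed by two factors at once. Customers keep or return garments, students pass or fail questions, and plant varieties survive or die at test sites. The factors have $R$ and $C$ levels, and only $N\ll RC$ of their combinations are seen. \citet{gho22b} fit a logistic regression with additive Gaussian row and column effects to such data at cost $O(N)$ per iteration. Their goal is an accurate coefficient with a trustworthy standard error on that budget. They name latent interactions of SVD type as an extension of great interest, and they also set aside informative missingness.

Latent interactions are the usual way to model taste: a customer likes some kinds of garment and dislikes others. They lead to the model
\begin{align}\label{eq:model}
\Pr(Y_{ij}=1\mid x_{ij})=\pi\Bigl(x_{ij}^\tran\beta+a_i+b_j+\sum_k\lambda_ku_{ik}v_{jk}\Bigr),
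\qquad \pi(z)=\frac{e^z}{1+e^z},
\end{align}
in which $a_i$, $b_j$, $\lambda_k$, $u_{ik}$ and $v_{jk}$ are unknown. We study the coefficient $\beta$ of covariates that vary from cell to cell, such as a treatment or a price. In simulations of the additive model, \citet{gho22b} saw errors near $N^{-1/2}$ for such coefficients. One might hope that a better algorithm would keep that rate in~\eqref{eq:model}.

No algorithm can. An interaction $\tau u_iv_j$ with random signs $u_i$ and $v_j$ is undetectable when $\tau^2$ is small compared to $\sqrt{RC}/N$. It then behaves like independent noise in each cell. Such noise is harmless in a linear regression on a randomized treatment, but it attenuates a logistic coefficient by an amount of order $\tau^2$. The resulting ambiguity $\sqrt{RC}/N$ dominates $N^{-1/2}$ precisely when $N\ll RC$, that is, when the table is sparse.

Our main result is that this ambiguity is the whole difficulty. Up to logarithmic factors, the minimax error for $\beta$ is
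\begin{align}\label{eq:headline}
\begin{cases}
\sqrt{RC}/N, & \text{for bounded rank},\\[.5ex]
(\sqrt{RC}/N)^{1-q/2}+\min(R,C)^{1-2/q}, & \text{for bounded $\sum_k\lambda_k^q$, with $0<q<1$}.
\end{cases}
\end{align}
This holds for all polynomial growth rates of $R$ and $C$ with $N\ll RC\ll N^2$. The estimator that attains~\eqref{eq:headline} has nearly linear cost for bounded rank, and cost at most $N^{1+q/4}$ times logarithms otherwise. It needs no lower bound on the strength of the factors and no parametric model for their distribution. The covariates may depend on the factors, and the chance of seeing a cell may depend on its response.

The rate can be much better than the accuracy of the fitted effects would suggest. For the Stitch Fix table in \citet{gho22b}, $R=744{,}482$, $C=3{,}547$ and $N=5{,}000{,}000$. There $(R+C)/N\doteq0.15$, while $\sqrt{RC}/N\doteq0.010$ and $N^{-1/2}\doteq0.00045$. These figures omit constants and logarithms. With fewer than seven responses per customer there is little hope of estimating the customers' tastes, and our method does not try to. It reduces the problem to sums of squared cell probabilities, which can be learned from pairs of responses within rows.

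The paper is organized as follows. Section~\ref{sec:model} defines the sampling model. Section~\ref{sec:upper} constructs the estimator and bounds its error and cost. Section~\ref{sec:lower} gives the matching lower bounds and their consequences for confidence intervals. Section~\ref{sec:discussion} describes what is left open. The longer proofs are in Appendix~\ref{sec:proofs}.

We end this section with related work. Scalable methods for additive crossed effects include the collapsed Gibbs sampler of \citet{prz20}, backfitting \citep{gho22a} and the probit composite likelihood of \citet{bgov25}. Bilinear random effects appear in \citet{hoff05}. For complete tables with $R\asymp C$ and a known number of strong factors, \citet{cfw21} obtain root-$N$ inference in models that include~\eqref{eq:model}, and \citet{zz25} make that estimator tractable. The closest work on weak factors concerns linear regression on complete tables. There \citet{awz22} attain the root-$N$ rate when $R\asymp C$, and \citet{zhu19} shows that confidence intervals cannot adapt to the strength of the factors. \citet{fw23} treat linear models whose interactions have infinite rank. For incomplete binary tables, nuclear norm methods \citep{dpbw14,rkjmt20} estimate the whole interaction matrix, which requires $N\gg\max(R,C)$. We know of no earlier minimax rate for $\beta$ in~\eqref{eq:model} on a sparse table. Sources for the individual techniques are given where we use them.

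\section{Notation and sampling models}\label{sec:model}

Let $Z_{ij}=1$ if the pair $(x_{ij},Y_{ij})\in[-1,1]^p\times\{0,1\}$ is observed and $Z_{ij}=0$ otherwise. The dimension $p$ is fixed and $N=\sum_{ij}Z_{ij}$. As in \citet{gho22b}, a size parameter $S\to\infty$ determines $R=S^\rho$ and $C=S^\kappa$, and we ignore rounding. We label the factors so that $C\le R$ and assume
$$0<\kappa\le\rho\quad\text{and}\quad 1<\rho+\kappa<2.$$
We allow $\rho\ge1$, in which case a typical row has $O(1)$ observations. Put
$$\omega=\frac{S}{RC},\qquad \eps=\frac{\sqrt{RC}}{S},\qquad T=\lceil\log_2S\rceil.$$
Both $\omega$ and $\eps$ tend to zero like powers of $S$, and
\begin{align}\label{eq:scales}
\omega\eps=\frac1{\sqrt{RC}},\qquad \omega\eps^2=\frac1S,\qquad \frac1R\le\frac CS\le\eps,\qquad S^{-1/2}\le\eps.
\end{align}

We condition on all latent effects. The cells are then independent, with
$$\Pr(Z_{ij}=1,\ x_{ij}\in\mathrm{d}x,\ Y_{ij}=y)=\omega f_{ij}(x,y)\,\mu(\mathrm{d}x)$$
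for unknown functions $f_{ij}$ and an unknown probability measure $\mu$. The latent terms of cell $(i,j)$ form a vector $w_{ij}\in\real^n$ with components $w_{ijk}=\lambda_ku_{ik}v_{jk}$. Their number $n$ is finite but may grow arbitrarily fast with $S$.

For $0\le q<1$, an integer $r\ge0$ and $M\ge2$, let $\cp_q(r,M)$ be the set of laws that satisfy the following conditions.
\begin{enumerate}
\item[(A1)] \emph{Logistic response.} $f_{ij}(x,1)=\exp(x^\tran\beta+\theta_{ij})f_{ij}(x,0)$ for some intercepts $\theta_{ij}\in\real$, with $\|\beta\|_1\le M$.
\item[(A2)] \emph{Latent terms.} For $k\le r$ we have $\lambda_k=1$, $\sum_ie^{|u_{ik}|}\le MR$ and $\sum_je^{|v_{jk}|}\le MC$. For $k>r$ we have $|u_{ik}|\le1$, $|v_{jk}|\le1$ and $0<\lambda_k\le1$, with $\sum_{k>r}\lambda_k^q\le M$.
\item[(A3)] \emph{Smoothness.} $f_{ij}(x,y)=F_{x,y}(w_{ij})$, where $F_{x,y}$ is measurable in $x$, and is holomorphic with $|F_{x,y}|\le M$ on the union of the balls $\{z\in\mathbb{C}^n:\|z-w_{ij}\|_1<1/M\}$.
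\item[(A4)] \emph{Nondegeneracy.} $\cov_\mu(x)\succeq I_p/M$ and $f_{ij}(x,y)\ge M^{-1}\exp(-M\|w_{ij}\|_1)$.
\end{enumerate}
When $q=0$, condition (A2) says that there are at most $r+M$ terms. Under these conditions $N$ is of order $S$ with probability tending to one.

The first $r$ terms can hold $a_i\times1$, $1\times b_j$ and any fixed number of products of Gaussian factors. These satisfy (A2) with probability tending to one when $M$ is large. Model~\eqref{eq:model} has $\theta_{ij}=\sum_kw_{ijk}$. Because $|\pi(z)|\le1$ for $|\mathrm{Im}\,z|\le1$, it satisfies (A3) and the second part of (A4) when the covariates are IID and the cells are missing completely at random.

The class is considerably larger than that. Conditions (A3) and (A4) also hold, for large $M$, when $f_{ij}$ is a product of a bounded number of factors $\pi(c_0+\sum_kc_kw_{ijk})$ whose bounded coefficients may depend on $(x,y)$. For instance, a binary treatment can have a logistic propensity in the latent terms. The observation probability can be a function of $(w_{ij},x)$ times a function of $(w_{ij},y)$. Such selection changes $\theta_{ij}$ but not $\beta$, as in case-control sampling \citep{pp79}. The overall intercept, and any feature of the row alone or of the column alone, is treated as part of $\theta_{ij}$.

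The rate in~\eqref{eq:headline} is
$$\delta=\begin{cases}\eps,&q=0,\\ \eps^{1-q/2}+C^{1-2/q},&0<q<1.\end{cases}$$
Constants $c$, which may change from line to line, depend only on $(p,q,r,M,\rho,\kappa)$. We write $a\lesssim b$ for $a\le c(\log S)^cb$. All statements are for sufficiently large $S$. For a matrix, $\|X\|$ is the spectral norm and $\off(X)=X-\diag(X)$.

\section{A Mantel--Haenszel approach}\label{sec:upper}

\subsection{A criterion for replicated cells}

If each cell were observed twice, we could remove $\theta_{ij}$ by comparing a success with a failure in the same cell \citep{mh59,lq00}. With the exponential loss of \citet{fht00}, the expected value of that comparison is proportional to
\begin{align}\label{eq:crit}
\Lambda_{ij}(b)=\int e^{-x^\tran b/2}f_{ij}(x,1)\rd\mu\times\int e^{x^\tran b/2}f_{ij}(x,0)\rd\mu,\qquad b\in\real^p.
\end{align}
For one binary covariate, the minimizer of $\sum_{ij}\Lambda_{ij}$ is the logarithm of a Mantel--Haenszel ratio with one stratum per cell.

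\begin{lemma}\label{lem:crit}
Under (A1) and (A4), $\nabla\Lambda_{ij}(\beta)=0$, and for every $b$,
$$\nabla^2\Lambda_{ij}(b)\succeq \frac{\exp(-2M\|w_{ij}\|_1)}{2M^3}\,I_p.$$
\end{lemma}
\begin{proof}
Let $h(x)=(f_{ij}(x,0)f_{ij}(x,1))^{1/2}$. By (A1) and symmetry in $(x,x')$,
$$\Lambda_{ij}(b)=\iint\cosh\bigl((x-x')^\tran(b-\beta)/2\bigr)h(x)h(x')\,\mu(\mathrm{d}x)\mu(\mathrm{d}x').$$
The gradient vanishes at $\beta$. The Hessian is at least $(\inf h)^2\cov_\mu(x)/2$.
\end{proof}

\subsection{Pairs within rows}

No cell is observed twice, so we need another way to estimate sums of products like~\eqref{eq:crit}. By polarization it is enough to estimate sums of squares. Fix a function $g(x,y)$ with $|g|\le1$ and define
$$A_{ij}=\frac{Z_{ij}\,g(x_{ij},Y_{ij})}{\omega},\qquad G_{ij}=\e(A_{ij}),\qquad Q_j=\frac1{RC}\sum_iG_{ij}^2.$$
Even for a rank one interaction, $G$ can have full rank, because $\pi$ is nonlinear. However, its singular values decay quickly.

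\begin{lemma}\label{lem:rank}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $G/\sqrt{RC}$, under a law in $\cp_q(r,M)$. If $q>0$, then $s_k\lesssim k^{-1/q}$ uniformly in $k$. If $q=0$, then there is a constant $c_0=c_0(r,M)$ with $\sum_{k>(\log S)^{c_0}}s_k^2\le1/S$.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proof:rank}.
\end{proof}

We take $K=\lceil(\log S)^{c_0}\rceil$ when $q=0$, and otherwise
$$K=\min\bigl\{\lceil\eps^{-q/2}\rceil,\ \lfloor C/(\log S)^{2p+3}\rfloor\bigr\}.$$
In both cases Lemma~\ref{lem:rank} gives
\begin{align}\label{eq:balance}
K\eps+Ks_{K+1}^2+\sum_{k>K}s_k^2\lesssim\delta.
\end{align}

The $Q_j$ are the diagonal entries of $G^\tran G/(RC)$. Its off diagonal entries have the unbiased estimate
$$X=\off(A^\tran A)/(RC).$$
This matrix is a standard tool for subspace estimation from unbalanced data \citep{clcpc21,clv23}. It need not be within $\eps$ of its mean, because of products of signal and noise. The next lemma moves those products into a low rank matrix whose diagonal still estimates the $Q_j$ well.

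\begin{lemma}\label{lem:decomp}
Under any law in $\cp_q(r,M)$ we can write $X=L+D+E$ with symmetric random matrices, where $L$ has rank at most $K$, $D$ is diagonal with $\|D\|\le S$, and $K\,\e\|E\|\lesssim\delta$. For any fixed partition of the columns into $m\lesssim K$ groups $\cj$,
$$\e\sum_\cj\Bigl|\sum_{j\in\cj}(L_{jj}-Q_j)\Bigr|\lesssim\delta.$$
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proof:decomp}.
\end{proof}

\subsection{Restoring the diagonal}

We cannot simply ignore $D$. Its entries are typically of order $1/C$, which can far exceed $\eps$ in a tall table. \citet{zcw22} impute such a diagonal iteratively, under an incoherence condition. No such condition is available to us, since a weak factor can be concentrated on a few columns. Instead we let the imputation fail on a small set of columns, and later remove their influence with a median.

Let $K_*=25K(T+1)$. Start with $J_0=\{1,\dots,C\}$ and $X_0=X$, and for $t=0,\dots,T$ do the following.
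\begin{enumerate}
\item[1)] Draw a $|J_t|\times2K_*$ standard Gaussian matrix $\Omega_t$. Let $\Pi_t$ be the orthogonal projector onto the range of $X_t^{2T+1}\Omega_t$.
\item[2)] Set $d_j^{(t)}=(X_t\Pi_t)_{jj}$ for $j\in J_t$, and $J_{t+1}=\{j\in J_t:(\Pi_t)_{jj}\le1/64\}$.
\item[3)] Let $X_{t+1}$ be the $J_{t+1}\times J_{t+1}$ submatrix of $X$, with its diagonal replaced by the $d_j^{(t)}$.
\end{enumerate}
The output is $d_j=d_j^{(T)}$ for $j\in J_T$, and $d_j=0$ for the other columns.

\begin{lemma}\label{lem:diag}
Let $X=L+D+E$ with symmetric terms, where $L$ has rank at most $K$ and $D$ is diagonal with $\|D\|\le S$. Suppose that $C\ge130K_*T$, and put $\eta=\|E\|+1/S$. With probability at least $1-(T+1)/S$ over the $\Omega_t$, there is a set $B$ of at most $129K_*T$ columns such that
$$\sum_{j\notin B}|d_j-L_{jj}|\le12K_*\eta.$$
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proof:diag}.
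\end{proof}

\subsection{The estimator}

Expanding the exponentials in~\eqref{eq:crit} produces products of moments of $x$. To estimate them we use the family $\cg$ of functions
$$g^\pm_{\alpha\alpha'}(x,y)=x^\alpha y\pm x^{\alpha'}(1-y),\qquad \alpha,\alpha'\in\{0,1,\dots\}^p,\quad|\alpha|,|\alpha'|\le T,$$
written in multi-index notation. Let $m=1290|\cg|K_*T$. Then $m=O(K\log^{2p+2}S)$, and so $m\le C$. Split the columns in any fixed way into $m$ groups whose sizes differ by at most one. The estimator has three steps.
\begin{enumerate}
\item[1)] For each $g\in\cg$, compute $d_j(g)$ by the iteration above.
\item[2)] For each group $\cj$, form the polynomial
$$\widehat\Lambda_\cj(b)=\frac m4\sum_{|\alpha|,|\alpha'|\le T}\frac{(-b/2)^\alpha(b/2)^{\alpha'}}{\alpha!\,\alpha'!}\sum_{j\in\cj}\bigl(d_j(g^+_{\alpha\alpha'})-d_j(g^-_{\alpha\alpha'})\bigr).$$
Starting at $0$, take $T^3$ projected gradient steps of size $1/T$ to minimize it over $\cb=\{b:\|b\|_1\le M\}$. Call the result $\hat\beta_\cj$.
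\item[3)] Let $\hat\beta$ be the coordinatewise median of the $\hat\beta_\cj$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $0\le q<1$. There is a constant $c$ such that
$$\lim_{S\to\infty}\ \sup_{P\in\cp_q(r,M)}\ P\bigl(\|\hat\beta-\beta\|>(\log S)^c\,\delta\bigr)=0.$$
The number of arithmetic operations is $\lesssim(N+S)K$. Here $K\lesssim1$ if $q=0$, and $K\lesssim S^{q/4}$ otherwise.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:upper}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{One hidden interaction}

We will show that every logistic cell is an exact average of two logistic cells with a shifted coefficient. As in \citet{rtlv09}, the construction perturbs the covariate and response distributions together. Let $x_1$ be the first covariate and $e_1$ the first unit vector. Define
$$\psi_\tau(x,0)=\frac{e^{-\tau^2x_1}-\cosh\tau}{\sinh\tau}\quad\text{and}\quad\psi_\tau(x,1)=\frac{\cosh\tau-e^{\tau^2x_1}}{\sinh\tau},$$
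with $\psi_0=0$. These functions are odd and holomorphic in $\tau$ near $0$. Since $\psi_\tau(x,y)/\tau\to y-1/2-x_1$ uniformly, we have $|\psi_\tau|\le2|\tau|$ for small complex $\tau$.

\begin{lemma}\label{lem:split}
Let $f_{ij}$ satisfy the identity in (A1), let $\tau>0$ be small and let $\zeta=\pm1$. Then $f_{ij}\times(1+\zeta\psi_\tau)$ satisfies that identity with coefficient $\beta+\tau^2e_1$ and intercept $\theta_{ij}+\zeta\tau$.
\end{lemma}
\begin{proof}
With $s=\tau^2x_1$,
$$\frac{1+\zeta\psi_\tau(x,1)}{1+\zeta\psi_\tau(x,0)}=\frac{e^{\zeta\tau}-e^s}{e^{-s}-e^{-\zeta\tau}}=e^{s+\zeta\tau}.\qedhere$$
\end{proof}

To keep the rank low we take $\zeta=u_iv_j$ in cell $(i,j)$, for independent uniform signs $u_i$ and $v_j$. The next lemma is a second moment bound of the kind used for sparse block models \citep{mns15}. We need it for complex perturbations.

\begin{lemma}\label{lem:chisq}
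Let $\phi_{ij}$ be independent complex random variables with mean zero and $\e|\phi_{ij}|^2\le\gamma$, where $\gamma^2RC\le1/4$. Let
$$\mathcal{L}=2^{-R-C}\sum_{u,v}\prod_{ij}(1+u_iv_j\phi_{ij}),$$
where the sum is over sign vectors. Then $\e|\mathcal{L}-1|^2\le\gamma^2RC$.
\end{lemma}
\begin{proof}
Call a set of cells even if it meets every row and every column in an even number of cells. Averaging over the signs gives
\begin{align}\label{eq:even}
\mathcal{L}=\sum_{\mathcal{H}\text{ even}}\ \prod_{(i,j)\in\mathcal{H}}\phi_{ij}.
\end{align}
These products are orthogonal. Therefore
$$1+\e|\mathcal{L}-1|^2\le\sum_{\mathcal{H}\text{ even}}\gamma^{|\mathcal{H}|}=\e\prod_{ij}(1+\gamma u_iv_j)\le\e\exp\Bigl(\gamma\sum_iu_i\sum_jv_j\Bigr).$$
By $\cosh z\le e^{z^2/2}$, the last expectation does not decrease when we replace first the $v_j$ and then the $u_i$ by standard Gaussian variables. It then equals $(1-\gamma^2RC)^{-1/2}$, which is at most $1+\gamma^2RC$.
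\end{proof}

\begin{theorem}\label{thm:hidden}
Let $P\in\cp_q(r,M)$ have coefficient $\beta$ and intercepts $\theta_{ij}$. For $0<t\le\eps/(64M)$ there are laws $P_{u,v}\in\cp_q(r,2M)$, indexed by sign vectors, with coefficient $\beta+te_1$ and intercepts $\theta_{ij}+\sqrt t\,u_iv_j$. Their uniform mixture is within total variation distance $16Mt/\eps$ of $P$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:hidden}.
\end{proof}

The theorem holds at every law in the class. That includes laws with only strong factors, and the additive model with no interaction at all.

\begin{corollary}\label{cor:ci}
Suppose that an interval covers $\beta_1$ with probability at least $1-\alpha$ under every law in $\cp_0(r,2M)$. Let $0<t\le\eps/(64M)$. Then under every $P\in\cp_0(r,M)$, its length is at least $t$ with probability at least $1-2\alpha-16Mt/\eps$.
\end{corollary}
\begin{proof}
Under $P$ the interval contains $\beta_1$ with probability at least $1-\alpha$. By Theorem~\ref{thm:hidden} it contains $\beta_1+t$ with probability at least $1-\alpha-16Mt/\eps$.
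\end{proof}

\subsection{Many hidden interactions}

For $q>0$, the class has room for about $\eps^{-q/2}$ terms with $\lambda_k^2\asymp\eps$, and each of them shifts $\beta$ by order $\eps$. Their combined presence is easy to detect. What cannot be learned is $\sum_k\lambda_k^2$. A nonempty even set in~\eqref{eq:even} has at least four cells, and so the likelihood ratio for one term has no part that is linear in $\lambda_k^2$. We exploit this by the moment matching method of \citet{lns99} and \citet{wy16}, matching the second and higher moments of $\lambda_k^2$ while separating the first.

\begin{theorem}\label{thm:lower}
Let $0\le q<1$ and suppose that $\cp_q(r,M)$ is not empty. There is $c>0$ such that every estimator $\tilde\beta$, randomized or not, satisfies
$$\sup_{P\in\cp_q(r,2M)}P\Bigl(|\tilde\beta_1-\beta_1|\ge\frac{c\,\delta}{\log^2S}\Bigr)\ge\frac13.$$
When $q=0$ the factor $\log^2S$ can be removed.
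\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:lower}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish~\eqref{eq:headline}. The lower bound is built by adding terms $\lambda_ku_{ik}v_{jk}$ to the intercepts of any one law in the class. It therefore holds already for the bilinear model~\eqref{eq:model}.

\subsection{Randomized treatments}

The alternatives above let the covariates and the observation probabilities depend slightly on the hidden factors. One might hope that a designed experiment would restore the root-$N$ rate, as it does in linear regression. It does not, because odds ratios are attenuated even by omitted variables that are independent of the treatment \citep{gwp84}.

\begin{theorem}\label{thm:random}
Let $Z_{ij}\sim\mathrm{Bern}(\omega)$, $x_{ij}\sim\mathrm{Bern}(1/2)$, $a_i\sim\mathcal{N}(0,\sigma_A^2)$ and $b_j\sim\mathcal{N}(0,\sigma_B^2)$ all be independent. Let $P$ be the logistic model with intercepts $\theta_{ij}=\beta_0+a_i+b_j$ and a fixed coefficient $\beta\ne0$. There are constants $c$ and $M'$, depending on $(\beta_0,\beta,\sigma_A,\sigma_B)$, such that the following holds with probability tending to one over the effects.

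For $0<t\le\eps/c$ there are laws $P_{u,v}\in\cp_0(2,M')$ with the same distribution of $(Z,x)$ as $P$, with coefficient $\beta+t\,\mathrm{sign}(\beta)$, and with intercepts $\theta_{ij}+\Delta_{ij}$. Here $\Delta_{ij}$ is a function of $\theta_{ij}$ and $u_iv_j$, and $\max_{ij}|\Delta_{ij}|\to0$. The uniform mixture of these laws is within total variation distance $ct/\eps$ of $P$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:random}.
\end{proof}

When $\sigma_A=\sigma_B=0$, the perturbation $\Delta_{ij}$ is a constant plus a multiple of $u_iv_j$. Thus the lower bound $\eps$ holds for a rank one interaction in a completely randomized experiment.

For general $\sigma_A$ and $\sigma_B$, take $S^{-1/2}\ll t\ll\eps$, which is possible because the table is sparse. Consider any interval of length $O_p(N^{-1/2})$ centered at a root-$N$ consistent estimate for the additive model. Its coverage tends to zero under the mixture in Theorem~\ref{thm:random}. Yet no test can tell that mixture from the additive model, with power asymptotically above its level.

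\section{Discussion}\label{sec:discussion}

\citet{gho22b} showed that ignoring crossed effects can make standard errors far too small. A similar gap separates the additive model from models with interactions. Allowing for one interaction raises the attainable squared error for a cell level covariate from order $1/N$ to order $RC/N^2$. The ratio $RC/N$ is the reciprocal of the observed fraction of the table, and it is about $500$ for the Stitch Fix dimensions. Root-$N$ inference remains possible under extra assumptions, but by Theorem~\ref{thm:hidden} the data cannot confirm that weak interactions are absent.

On the other hand, sparsity and weak factors create no polynomial computational barrier. For bounded rank, the best possible rate is reached up to logarithms at nearly linear cost, and confounding and response dependent sampling do not change it.

Several questions remain. Our upper and lower bounds differ by logarithmic factors. The constants in the algorithm were chosen for the proofs, it takes $(q,r,M)$ as inputs, and we have not tested it numerically. We have no limit distribution for $\hat\beta$, so a practical interval would need an explicit bound on the bias. For $q>0$, our lower bound uses confounding, and we do not know whether randomization improves the rate there. We also do not know whether nearly linear cost is possible for $q>0$.

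\appendix
\section{Some proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rank}}\label{sec:proof:rank}

By (A3), $G_{ij}=\Phi(w_{ij})$ for the function $\Phi=\sum_y\int g(x,y)F_{x,y}\rd\mu$, which is holomorphic and bounded by $2M$ on the same union of balls. We expand $\Phi$ in Taylor series on groups of similar columns.

Let $\bar a=4eM(r+M)$, and choose a constant $\gamma_*\in(0,1)$ with $2\bar a(2eM\gamma_*)^{1-q}\le1/2$. Put $\gamma_k=\min(\gamma_*,2\lambda_k)$ and $\alpha_k=2eM\gamma_k$. Then $\sum_k\alpha_k^q\le\bar a$. Factor $\alpha_k=\alpha_k'\alpha_k''$ with
$$\alpha_k'=\alpha_k^q/(2\bar a)\quad\text{and}\quad\alpha_k''=2\bar a\alpha_k^{1-q}.$$
We have $\sum_k\alpha_k'\le1/2$ and $\max_k\alpha_k''\le1/2$, and hence $\sum_k\alpha_k\le1/4$.

At most $r+M(2/\gamma_*)^q$ indices $k$ have $2\lambda_k>\gamma_*$. By (A2), all $|u_{ik}|$ and $|v_{jk}|$ are at most $\log(MR)$. We can therefore partition the columns into $\lesssim1$ classes so that, for each of those indices, $v_{jk}$ varies by at most $\gamma_*/\log(MR)$ within a class. Fix a class and a column $j_0$ in it. For every $j$ in the class, and all $i$ and $k$,
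$$|w_{ijk}-w_{ij_0k}|=|\lambda_ku_{ik}(v_{jk}-v_{j_0k})|\le\gamma_k.$$
Since $\sum_k\gamma_k<1/M$, the Taylor series of $\Phi$ at $w_{ij_0}$ converges at $w_{ij}$:
$$G_{ij}=\sum_\nu c_{i\nu}\prod_k(\lambda_ku_{ik})^{\nu_k}\prod_k(v_{jk}-v_{j_0k})^{\nu_k}.$$
Each term, extended by zero outside the class, is a matrix of rank at most one. Cauchy's estimate on the polydisc with radii $\nu_k/(2M|\nu|)$ gives
$$|c_{i\nu}|\le2M\prod_{k:\nu_k>0}(2M|\nu|/\nu_k)^{\nu_k}\le2M(2eM)^{|\nu|}|\nu|!/\nu!.$$
The entries of term $\nu$ are thus bounded by $2M\alpha^\nu|\nu|!/\nu!$.

If $q=0$, there are at most $r+M$ variables. The terms with $|\nu|\le T$ have total rank $O(T^{r+M})$ in each class. The other terms sum to at most $2M\sum_{l>T}4^{-l}=O(S^{-2})$ in each entry. This proves the claim for $q=0$.

If $q>0$, we use an argument of \citet{cds10}. By H\"older's inequality,
$$\sum_\nu\Bigl(\frac{|\nu|!}{\nu!}\alpha^\nu\Bigr)^q\le\Bigl(\sum_\nu\frac{|\nu|!}{\nu!}(\alpha')^\nu\Bigr)^q\prod_k\bigl(1-(\alpha_k'')^{q/(1-q)}\bigr)^{-(1-q)}.$$
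The sum on the right is at most $2$. The product is bounded by a constant, because $\alpha_k''\le1/2$ and $\sum_k(\alpha_k'')^{q/(1-q)}\le(2\bar a)^{q/(1-q)}\bar a$. Pooling the classes, $G/\sqrt{RC}$ is a sum of rank one matrices with norms $h_1\ge h_2\ge\cdots$ such that $\sum_lh_l^q\lesssim1$. Hence $h_l\lesssim l^{-1/q}$. Removing the first $k$ of them leaves a matrix of nuclear norm $\lesssim k^{1-1/q}$, and so $s_{2k}\lesssim k^{-1/q}$. Finally $s_1\le2M$.

\subsection{Proof of Lemma~\ref{lem:decomp}}\label{sec:proof:decomp}

Let $W=A-G$. Its entries are independent and centered, with
$$|G_{ij}|\le2M,\qquad\e(W_{ij}^2)\le2M/\omega,\qquad|W_{ij}|\le Z_{ij}/\omega+2M.$$
Let $H$ project onto the $C$ left singular vectors in a thin SVD of $G$, and let $H_K$ project onto the first $K$ of them. These projectors are not random. Because $(I-H)A=(I-H)W$, we have $X=L+D+E$ for
\begin{align*}
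RC\,L&=A^\tran H_KA,\\
RC\,D&=\diag(W^\tran W-A^\tran A),\quad\text{and}\\
RC\,E&=A^\tran(H-H_K)A-W^\tran HW+\off(W^\tran W).
\end{align*}
Now $RC\,D_{jj}=-\sum_i(G_{ij}^2+2G_{ij}W_{ij})$, and so $\|D\|=O(R/S)=o(S)$. Also
\begin{align}\label{eq:Ebound}
\|E\|\le2s_{K+1}^2+\frac{3\|HW\|^2+\|\off(W^\tran W)\|}{RC}.
\end{align}

We use Theorem I of \citet{tropp16}. For independent centered $d_1\times d_2$ random matrices $U_l$, let $V$ be the larger of $\|\sum_l\e(U_lU_l^\tran)\|$ and $\|\sum_l\e(U_l^\tran U_l)\|$, and let $\ell=4+8\lceil\log(d_1+d_2)\rceil$. Then
$$\Bigl(\e\Bigl\|\sum_lU_l\Bigr\|^2\Bigr)^{1/2}\le\sqrt{\ell V}+\ell\bigl(\e\max_l\|U_l\|^2\bigr)^{1/2}.$$

First write $HW=\sum_{ij}W_{ij}He_ie_j^\tran$. Since $H$ has trace $C$, we get $V\le2MC/\omega$. Each summand has norm $O(1/\omega)$. By~\eqref{eq:scales},
$$\e\|HW\|^2/(RC)\lesssim C/S+\eps^2\le2\eps.$$

Next write $\off(W^\tran W)=\sum_iU_i$, where $U_i$ has entries $W_{ij}W_{il}$ for $j\ne l$ and a zero diagonal. The matrix $\e(U_i^2)$ is diagonal with entries at most $C(2M/\omega)^2$. Thus $\sqrt V/(RC)\le2M\eps$. With $N_i=\sum_jZ_{ij}$,
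$$\|U_i\|\le\sum_jW_{ij}^2\le2N_i/\omega^2+8M^2C.$$
Chernoff's bound gives $(\e\max_iN_i^2)^{1/2}\lesssim\omega C+1$. Again by~\eqref{eq:scales},
$$\e\|\off(W^\tran W)\|/(RC)\lesssim\eps+\eps^2(\omega C+1)+1/R\le4\eps.$$
Now~\eqref{eq:Ebound} and~\eqref{eq:balance} give $K\,\e\|E\|\lesssim\delta$.

For the last claim, let $G_j$ and $W_j$ denote columns. Then
$$RC(L_{jj}-Q_j)=-\|(I-H_K)G_j\|^2+\|H_KW_j\|^2+2G_j^\tran H_KW_j.$$
After division by $RC$, the first terms sum over $j$ to $-\sum_{k>K}s_k^2$. The second terms are nonnegative, and their expected sum is at most $2MKC/S\le2MK\eps$. The third terms are independent and centered, each with variance at most $32M^3/(CS)$. By Cauchy--Schwarz, their absolute group sums have an expected total of at most $(32M^3m/S)^{1/2}\lesssim K\eps$. The claim follows from~\eqref{eq:balance}.

\subsection{Proof of Lemma~\ref{lem:diag}}\label{sec:proof:diag}

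Each $\Pi_t$ has trace at most $2K_*$, so each round deletes at most $128K_*$ columns. It follows that $|J_t|\ge2K_*$ for all $t\le T$. Write $\sigma_t$ for singular value number $K_*+1$ of $X_t$. Theorems 9.2 and 10.6 of \citet{hmt11}, with target rank and oversampling both equal to $K_*$, give
$$\e\bigl(\|X_t(I-\Pi_t)\|^{2T+1}\mid X_t\bigr)\le6\sqrt C\,\sigma_t^{2T+1}.$$
By Markov's inequality, with probability at least $1-(T+1)/S$ we have $\|X_t(I-\Pi_t)\|\le2\sigma_t$ for every $t\le T$. We work on that event.

Let $\eta_t=4^{-t}S+3\eta$, and let $L_t$ be the $J_t\times J_t$ submatrix of $L$. We show by induction that
\begin{align}\label{eq:invariant}
X_t=L_t+D_t+E_t,\qquad\|E_t\|\le\eta_t,
\end{align}
where $D_t$ is diagonal and is supported on a set $B_t$ with $|B_t|\le24Kt$. For $t=0$, take $D_0=0$ and $E_0=D+E$.

Given~\eqref{eq:invariant}, the matrix $L_t+D_t$ has rank at most $K_*$, so $\sigma_t\le\eta_t$ and
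$$\|(L_t+D_t)(I-\Pi_t)\|\le3\eta_t.$$
Let $Y_t$ be $(L_t+D_t)(I-\Pi_t)$ with the rows in $B_t$ set to zero. Its other rows are rows of $L_t(I-\Pi_t)$. Hence $Y_t$ has rank at most $K$ and norm at most $3\eta_t$. The absolute sum of a diagonal is at most the nuclear norm, and so
\begin{align}\label{eq:nuclear}
\sum_j|(Y_t)_{jj}|\le3K\eta_t\quad\text{and}\quad\sum_j|(E_t\Pi_t)_{jj}|\le2K_*\eta_t.
\end{align}
For $j\in J_t\setminus B_t$ we have
\begin{align}\label{eq:derr}
d_j^{(t)}-L_{jj}=-(Y_t)_{jj}+(E_t\Pi_t)_{jj}.
\end{align}

Form $B_{t+1}$ by adding to $B_t$ the indices with $|(Y_t)_{jj}|>\eta_t/8$. By~\eqref{eq:nuclear} there are at most $24K$ of them. For $j\in J_{t+1}$,
$$|(E_t\Pi_t)_{jj}|\le\eta_t(\Pi_t)_{jj}^{1/2}\le\eta_t/8.$$
Thus $|d_j^{(t)}-L_{jj}|\le\eta_t/4$ on $J_{t+1}\setminus B_{t+1}$. The off diagonal part of $X_{t+1}-L_{t+1}$ is a submatrix of $\off(E)$, whose norm is at most $2\eta$. Put the diagonal errors on $B_{t+1}$ into $D_{t+1}$ and everything else into $E_{t+1}$. Then $\|E_{t+1}\|\le2\eta+\eta_t/4\le\eta_{t+1}$, which completes the induction.

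Finally $\eta_T\le4\eta$. Let $B$ consist of $B_T$ and the columns outside $J_T$. Then $|B|\le24KT+128K_*T\le129K_*T$. By~\eqref{eq:nuclear} and~\eqref{eq:derr}, the total error outside $B$ is at most $4(3K+2K_*)\eta\le12K_*\eta$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof:upper}

Every group has between $C/(2m)$ and $2C/m$ columns. Define
$$\Lambda_\cj(b)=\frac m{RC}\sum_i\sum_{j\in\cj}\Lambda_{ij}(b).$$
By Lemma~\ref{lem:crit}, $\nabla\Lambda_\cj(\beta)=0$. The Hessian of $\Lambda_\cj$ is $O(1)$ on $\cb$. We will discard three sets of groups, each of size at most $m/10$.

\emph{Groups with little curvature.} By (A2), at least half of the rows have $\sum_{k\le r}|u_{ik}|\le2rM$, and at most $C/40$ columns have $\sum_{k\le r}|v_{jk}|>40rM$. Such columns are a majority in at most $m/10$ groups, which we discard. In each other group, at least a quarter of the cells have $\|w_{ij}\|_1\le80r^2M^2+M$. Lemma~\ref{lem:crit} then gives $\nabla^2\Lambda_\cj\succeq c_1I_p$ for a constant $c_1>0$.

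\emph{Groups with an exceptional column.} Apply Lemmas~\ref{lem:decomp} and~\ref{lem:diag} to each $g\in\cg$. The condition on $C$ holds because $m\le C$. Since $|\cg|\lesssim1$, the conclusions of Lemma~\ref{lem:diag} hold for all $g$ with probability tending to one. Their exceptional sets contain at most $129|\cg|K_*T=m/10$ columns in total. We discard the groups containing them.

\emph{Groups with a large error.} Put
$$\xi_\cj=m\sum_{g\in\cg}\Bigl|\sum_{j\in\cj}\bigl(d_j(g)-Q_j(g)\bigr)\Bigr|.$$
By the same two lemmas, the sum of $\xi_\cj/m$ over the groups not yet discarded is at most a random variable $\Xi$ with $\e(\Xi)\lesssim\delta$. By Markov's inequality, $\Xi\lesssim\delta$ with probability at least $1-1/\log S$. We discard the groups with $\xi_\cj>10\Xi$, of which at most $m/10$ remain.

At least $7m/10$ groups are left. Fix one of them. We have
$$\frac{Q_j(g^+_{\alpha\alpha'})-Q_j(g^-_{\alpha\alpha'})}4=\frac1{RC}\sum_i\int x^\alpha f_{ij}(x,1)\rd\mu\int x^{\alpha'}f_{ij}(x,0)\rd\mu.$$
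Thus replacing each $d_j$ by $Q_j$ in $\widehat\Lambda_\cj$ gives the power series of $\Lambda_\cj$, truncated to $|\alpha|,|\alpha'|\le T$. The factorials make the omitted terms and their first two derivatives $O(1/S)$ on $\cb$. The weights $(-b/2)^\alpha(b/2)^{\alpha'}/(\alpha!\alpha'!)$ and their first two derivatives are uniformly bounded there. Therefore, uniformly on $\cb$,
$$\|\nabla\widehat\Lambda_\cj-\nabla\Lambda_\cj\|+\|\nabla^2\widehat\Lambda_\cj-\nabla^2\Lambda_\cj\|=O(\xi_\cj+1/S)\lesssim\delta.$$

Because $\delta$ is at most a constant times a negative power of $S$, the function $\widehat\Lambda_\cj$ is $c_1/2$ strongly convex on $\cb$, with a bounded Hessian. Its minimizer $b_*$ over $\cb$ satisfies $\nabla\widehat\Lambda_\cj(b_*)^\tran(b_*-\beta)\le0$, since $\beta\in\cb$. Hence
$$\|b_*-\beta\|\le2\|\nabla\widehat\Lambda_\cj(\beta)\|/c_1\lesssim\delta.$$
Each projected gradient step multiplies the distance to $b_*$ by at most $1-c_1/(2T)$, so $\|\hat\beta_\cj-b_*\|=o(1/S)$. More than half of the $\hat\beta_\cj$ are therefore within $\lesssim\delta$ of $\beta$, and so is their coordinatewise median. All of the probability bounds are uniform over $\cp_q(r,M)$.

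For the cost, we store only the nonzero entries of $A$ and never form $X_t$. Multiplying a vector by $X_t$ takes $O(N+C)$ operations. Each $\Pi_t$ is stored as an orthonormal basis, which also gives the diagonals of $\Pi_t$ and $X_t\Pi_t$. The total for all $t$ and $g$ is $\lesssim(N+C)K+CK^2$, and the gradient steps cost $\lesssim m$. Finally, $CK\le S\eps K\lesssim S$ and $\eps^{-q/2}\le S^{q/4}$ by~\eqref{eq:scales}.

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{sec:proof:hidden}

We first record a way to stay within the class, which we will use again in the next proof. Start from a law in $\cp_q(r,M)$. Append new terms $w'_{ijk}$ whose factors lie in $[-1,1]$ and whose coefficients satisfy
\begin{align}\label{eq:budget}
\sum_k(\lambda_k')^q\le M\quad\text{and}\quad\sum_k\lambda_k'=o(1).
\end{align}
Multiply $F_{x,y}$ by an entire function of the new arguments $z'$ that has modulus at most $\exp(2\|z'\|_1)$ and value at least $1/2$ at every $w'_{ij}$. Suppose that the result is logistic, with $\beta$ changed by $o(1)$. Then it belongs to $\cp_q(r,2M)$. Indeed, on balls of radius $1/(2M)$ the multiplier is at most $\exp(1/M+o(1))\le2$, which gives (A3), and the other conditions are immediate.

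Now put $\tau=\sqrt t$ and append the one term $\tau u_iv_j$, with multiplier $1+z'\psi_\tau/\tau$. By Lemma~\ref{lem:split}, this defines $P_{u,v}\in\cp_q(r,2M)$ with the stated coefficient and intercepts.

To bound the distance we need only $0\le f_{ij}\le2M$. Then $p_{ij}=\Pr(Z_{ij}=1)\le4M\omega\le1/2$. The new law of cell $(i,j)$ has density $1+u_iv_j\phi_{ij}(\tau)$ with respect to the old one, where
$$\phi_{ij}(\tau)=\begin{cases}\psi_\tau(x_{ij},Y_{ij}),&Z_{ij}=1,\\[.5ex]
-\dfrac{\omega}{1-p_{ij}}\displaystyle\sum_y\int\psi_\tau(x,y)f_{ij}(x,y)\rd\mu,&Z_{ij}=0.\end{cases}$$
For all small complex $\tau$, this variable has mean zero and
$$\e|\phi_{ij}(\tau)|^2\le4|\tau|^2p_{ij}/(1-p_{ij})\le32M\omega|\tau|^2.$$
Let $\mathcal{L}_\tau$ be the corresponding variable in Lemma~\ref{lem:chisq}. Since $\omega\sqrt{RC}=1/\eps$, that lemma gives
\begin{align}\label{eq:L2}
\bigl(\e|\mathcal{L}_\tau-1|^2\bigr)^{1/2}\le32M|\tau|^2/\eps\qquad\text{whenever}\quad|\tau|^2\le t_0=\frac\eps{64M}.
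\end{align}
For real $\tau$, $\mathcal{L}_\tau$ is the likelihood ratio of the mixture to $P$. The total variation distance is $\e|\mathcal{L}_\tau-1|/2\le16Mt/\eps$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof:lower}

Fix $P\in\cp_q(r,M)$. Theorem~\ref{thm:hidden} with $t=t_0$ gives two hypotheses at total variation distance at most $1/4$ whose values of $\beta_1$ differ by $t_0$. Under one of them, any estimator errs by at least $t_0/2$ with probability at least $3/8$. This settles $q=0$. For $q>0$ we treat the two terms of $\delta$ separately and use the larger one.

\emph{The term $\eps^{1-q/2}$.} Suppose that a polynomial $h$ in the span of $1,t^2,t^3,\dots,t^T$ is within $d$ of the function $t$ on $[0,1]$. The derivative of $t-h(t)$ at $0$ is $1$, so Markov's inequality for polynomials gives $1\le2T^2d$. By the Hahn--Banach and Riesz theorems, some signed measure on $[0,1]$ of total variation one annihilates that span and has first moment at least $1/(2T^2)$. Its positive and negative parts each have mass $1/2$. Normalizing and rescaling them gives probability measures $\nu_1$ and $\nu_0$ on $[0,t_0/2]$. Their moments of orders $2,\dots,T$ agree, and their means differ by at least $t_0/(2T^2)$.

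Let $K'=\lfloor\eps^{-q/2}\rfloor$. Under prior $h\in\{0,1\}$, draw $t_1,\dots,t_{K'}$ independently from $\nu_h$. Put $\tau_k=\sqrt{t_k}$, draw independent uniform signs $u'_{ik}$ and $v'_{jk}$, and use the cell densities
$$f_{ij}\times\prod_{k=1}^{K'}\bigl(1+u'_{ik}v'_{jk}\psi_{\tau_k}\bigr).$$
By repeated use of Lemma~\ref{lem:split}, these are logistic with coefficient $\beta+e_1\sum_kt_k$. We have $\sum_k\tau_k^q\le1$ and $\sum_k\tau_k\le\eps^{(1-q)/2}$, so~\eqref{eq:budget} holds. The multiplier is $\prod_k(1+z_k'\psi_{\tau_k}/\tau_k)$, with any $\tau_k=0$ omitted. Both priors are thus supported on $\cp_q(r,2M)$.

To compare the two mixtures, we change the distribution of the $t_k$ from $\nu_0$ to $\nu_1$ one index at a time. At step $k$, condition on the strengths and signs of all the other new terms. Including those terms in the base law gives independent cells with densities at most $2M$, so~\eqref{eq:L2} applies to term $k$.

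For each data set, $\mathcal{L}_\tau$ is holomorphic in $\tau$. It is even, since each $\phi_{ij}(\tau)$ is odd and every even set of cells has even size. A nonempty even set has at least four cells, so~\eqref{eq:even} shows that $\mathcal{L}_\tau-1=O(\tau^4)$. With $t=\tau^2$, we can therefore write
$$\mathcal{L}_\tau=1+\sum_{l\ge2}\mathcal{A}_lt^l.$$
Cauchy's formula on the circle $|t|=t_0$, Minkowski's inequality and~\eqref{eq:L2} give $(\e|\mathcal{A}_l|^2)^{1/2}\le t_0^{-l}/2$. The terms with $l\le T$ cancel when we integrate against $\nu_1-\nu_0$. Hence
$$\e\Bigl|\int\mathcal{L}_{\sqrt t}\rd(\nu_1-\nu_0)(t)\Bigr|\le\sum_{l>T}t_0^{-l}(t_0/2)^l=2^{-T}\le1/S.$$
Averaging over the conditioning and summing over $k$, the two mixtures are within total variation distance $K'/S\to0$.

The prior means of $\beta_1$ differ by at least $\Gamma=K't_0/(2T^2)$, which has order $\eps^{1-q/2}/\log^2S$. The prior standard deviations are at most $t_0\sqrt{K'}=o(\Gamma)$, because $K'$ grows like a power of $S$. An estimate within $\Gamma/4$ of $\beta_1$ would thus identify the prior, outside an event of vanishing probability. So under one of the priors, the error is at least $\Gamma/4$ with probability at least $1/2-o(1)$.

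\emph{The term $C^{1-2/q}$.} Let $\tau^2=C^{1-2/q}/(8\log S)$. Draw independent uniform signs $\zeta_{ij}$, one per cell, and use the densities $f_{ij}\times(1+\zeta_{ij}\psi_\tau)$. Their mixture is exactly $P$, and their coefficient is $\beta+\tau^2e_1$.

It remains to place most of these laws in the class. Let $C'\in[C,2C)$ be a power of two, and let $(v'_{jk})$ be a $C'\times C'$ Hadamard matrix. Put $\hat\zeta_{ik}=\sum_{j\le C}\zeta_{ij}v'_{jk}/C'$, so that $\zeta_{ij}=\sum_k\hat\zeta_{ik}v'_{jk}$. By Hoeffding's inequality,
$$\max_{ik}|\hat\zeta_{ik}|\le\gamma=\sqrt{8\log(S)/C}$$
with probability at least $1-4RC/S^4\to1$. On that event, $\tau\zeta_{ij}$ is a sum of $C'$ terms with factors $u'_{ik}=\hat\zeta_{ik}/\gamma$ and $v'_{jk}$, and with coefficients $\lambda_k'=\tau\gamma=C^{-1/q}$. These satisfy~\eqref{eq:budget}, and the multiplier is $1+(\sum_kz_k')\psi_\tau/\tau$. Conditioning the prior on this event moves the mixture by $o(1)$ in total variation. So under either $P$ or that prior, the error is at least $\tau^2/2$ with probability at least $1/2-o(1)$.

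\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:proof:random}

Exchanging the two response values if necessary, take $\beta>0$. With probability tending to one, the effects satisfy (A2) for a large constant and $\max_{ij}|\theta_{ij}|=O(\sqrt{\log S})$. We condition on such effects.

In a cell with intercept $\theta$, let
$$p_0=\Pr(Y=1\mid x=0)=\pi(\theta)\quad\text{and}\quad q_1=\Pr(Y=0\mid x=1)=\pi(-\theta-\beta).$$
Put $\gamma(b)=1/(e^b-1)$. A pair $(p_0,q_1)\in(0,1)^2$ has log odds ratio $b>0$ if and only if $p_0q_1=\gamma(b)(1-p_0-q_1)$. Equivalently, it lies on the hyperbola
\begin{align}\label{eq:hyperbola}
(p_0+\gamma(b))(q_1+\gamma(b))=\gamma(b)(1+\gamma(b)).
\end{align}
We write our pair as the midpoint of a chord of the hyperbola for $b=\beta+t$.

Let $\gamma'=\gamma(\beta+t)$, $h_0=p_0+\gamma'$, $h_1=q_1+\gamma'$ and $\chi=1-\gamma'/\gamma(\beta)$. Then $0<\chi=O(t)$ and
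$$h_0h_1-\gamma'(1+\gamma')=p_0q_1-\gamma'(1-p_0-q_1)=\chi p_0q_1.$$
Set $s=(\chi p_0q_1/(h_0h_1))^{1/2}$. For $\zeta=\pm1$, define
$$p_0^\zeta=p_0+\zeta sh_0\quad\text{and}\quad q_1^\zeta=q_1-\zeta sh_1.$$
Then $(p_0^\zeta+\gamma')(q_1^\zeta+\gamma')=h_0h_1(1-s^2)=\gamma'(1+\gamma')$, which is~\eqref{eq:hyperbola} for $b=\beta+t$.

Both $h_0$ and $h_1$ are bounded above and away from zero. Also $p_0+q_1<1$, because $\beta>0$. Therefore
\begin{align}\label{eq:chord}
(sh_0)^2=O\bigl(t\,p_0(1-p_0)\bigr)\quad\text{and}\quad(sh_1)^2=O\bigl(t\,q_1(1-q_1)\bigr).
\end{align}
The relative change in each of the four response probabilities is thus $O((te^{|\theta|})^{1/2})$, which tends to zero uniformly over the cells. So the new values are probabilities, and the changes $\Delta_{ij}$ in the intercepts tend to zero uniformly.

Let $P_{u,v}$ use $\zeta=u_iv_j$ in cell $(i,j)$ and leave the law of $(Z,x)$ unchanged. Its density in that cell, relative to $P$, is $1+u_iv_j\phi_{ij}$, where $\phi_{ij}$ has mean zero and vanishes when $Z_{ij}=0$. By~\eqref{eq:chord}, $\e(\phi_{ij}^2)=O(\omega t)$. Lemma~\ref{lem:chisq} bounds the total variation distance by $O(\omega t\sqrt{RC})=O(t/\eps)$, once $t/\eps$ is below a small constant.

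Finally, append the latent term $\sqrt t\,u_iv_j$. The new $f_{ij}(x,y)$ is the old one plus this term times $\pm sh_x/\sqrt t$. On the strip $|\mathrm{Im}\,\theta|<1$, both $p_0$ and $q_1$ have positive real part and modulus at most one. Hence $p_0$, $q_1$, $h_0$ and $h_1$ have holomorphic square roots there, and $sh_x/\sqrt t$ is holomorphic and bounded. This gives (A3). Condition (A4) holds because the relative changes are $o(1)$. Thus $P_{u,v}\in\cp_0(2,M')$ for a large constant $M'$.

\end{document}
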